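# Sharp Order Barriers for Discretizations of Linear Control Systems with Strongly Convex or Conic Control Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Veliov and Vuong apply gradient methods to a discretization of control-affine problems whose control set is strongly convex and is given by two convex quadratic inequalities. We determine how accurate a discretization with such simple constraints can be. We consider one-step schemes, affine in the state and in the discrete control, for smooth linear systems with box-constrained inputs. The error is the largest Hausdorff distance between exact and discrete reachable sets, over all mesh points and all initial states in the unit ball. If the control set is a fixed product of strongly convex sets, or a fixed set given by convex quadratic inequalities, the best order is three. If it is described by a bounded number of Hermitian linear matrix inequalities of size $s$, the best order is exactly $2s$, even when auxiliary variables and step-dependent coefficients are allowed. For a bounded number of second-order cones of bounded dimension the best order is four. The main step is a lower bound, stable under approximation, for the matrix size needed to describe the reachable set of a chain of integrators.

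**Keywords** Optimal control · Discrete approximation · Order barrier · Strongly convex sets · Linear matrix inequalities · Markov moment problem

**Mathematics Subject Classification** 49M25 · 90C22 · 93B03 · 14P10

## 1 Introduction

The accuracy of a time-discretization of a control system is limited by the way the control is represented within one step. For a linear system

$$\dot x(t)=A(t)x(t)+B(t)u(t),\quad x(0)=x_0\in\mathbb R^n,\quad u(t)\in[-1,1]^m,\quad t\in[0,T],\tag{1}$$

piecewise constant controls approximate the reachable set with second order, and in general no better [19]. Higher orders are obtained by taking several moments of the control as discrete variables [7, 9]. For each input, these variables range over the set

$$Z_k:=\Big\{\Big(\int_0^1t^ju(t)\,dt\Big)_{j=0}^{k-1}:\ u:[0,1]\to[-1,1]\text{ measurable}\Big\}.\tag{2}$$

The schemes in [15, 16] use $Z_2$, the region between two parabolic arcs. Veliov and Vuong [20] observed that $Z_2$ is strongly convex, and based their analysis of gradient methods for the discrete problem on this fact. They also proposed to exploit the description of $Z_2$ by quadratic inequalities.

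Iteration counts of linear-oracle methods on strongly convex sets have since been bounded from below [11, 13]. Here we study a different limitation of the approach in [20]: how far can the order of the discretization be raised before its control set loses these properties? We allow arbitrary control sets and coefficient matrices, not only those derived from moments. The answer is given in Table 1.

**Table 1** Best possible order of a one-step scheme (Theorem 3.1)

| Discrete control set | Best order | Attained with |
|---|---|---|
| Fixed product of strongly convex sets | $3$ | $Z_2$ |
| Fixed set given by convex quadratic inequalities | $3$ | $Z_2$ |
| Bounded number of second-order cones of bounded dimension | $4$ | $Z_3$ |
| Bounded number of Hermitian matrix inequalities of size $s$ | $2s$ | $Z_{2s-1}$ |

The order refers to reachable sets at the mesh points. Equivalently, it refers to optimal values, uniformly over linear terminal costs. It should not be confused with the $O(h^2)$ estimate in [16, 20] for the optimal control of one fixed problem. In our sense, the set used in [20] is best possible in both of the first two classes.

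The last two rows depend on the size of the linear matrix inequalities (LMIs) needed to describe $Z_k$. Up to a linear map, $Z_k$ is the reachable set of a chain of $k$ integrators. Haddad and Halder [12] showed that such reachable sets are semialgebraic but in general not spectrahedra, and asked about descriptions with auxiliary variables. The closest lower bound comes from the work of Fawzi [8] and Averkov [1]. Applied to a normal cone of $Z_k$, it shows that an exact real description needs matrices of size at least $\lceil k/2\rceil$. This leaves open whether $Z_4$ can be described by second-order cones, and does not exclude order $2s+1$. Scheiderer [18] proved the upper bound $\lfloor k/2\rfloor+1$ for convex hulls of semialgebraic curves in $\mathbb R^k$. His theorem does not cover $Z_k$ for $k\ge3$, since every boundary point of $Z_k$ is extreme. We prove that the least Hermitian size for $Z_k$ is exactly $\lfloor k/2\rfloor+1$. The lower bound also holds for real matrices and survives passage to Hausdorff limits with a bounded number of LMIs.

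Section 2 contains the geometric results. Strongly convex and quadratic sets are treated in Sect. 2.1, the main lower bound is proved in Sect. 2.2, and the matching construction is given in Sect. 2.3. In Sect. 3 we return to system (1) and derive the order barriers. Section 4 lists some open questions.

## 2 Representations of the Moment Sets

We identify $p\in\mathbb R^k$ with the polynomial $p(t)=\sum_{j<k}p_jt^j$. For a compact convex set $W$ we write $\sigma_W(p):=\max_{w\in W}\langle p,w\rangle$, and $d_H$ denotes the Hausdorff distance. Thus $\sigma_{Z_k}(p)=\int_0^1|p|$. We also use the affinely equivalent set

$$Y_k:=\{y(\chi):\ 0\le\chi\le1\},\qquad y(\chi):=\Big(\int_0^1t^j\chi(t)\,dt\Big)_{j=0}^{k-1},$$

and its *slack function*

$$S(y,p):=\langle p,y\rangle-\min_{y'\in Y_k}\langle p,y'\rangle=\langle p,y\rangle+\int_0^1\max\{-p(t),0\}\,dt.\tag{3}$$

The cone of positive semidefinite Hermitian $s\times s$ matrices is denoted by $\mathbb H^s_+$.

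**Definition 2.1** A set $K$ in a Euclidean space is *strongly convex* if there is $\gamma>0$ such that, for all $v,w\in K$ and $\lambda\in[0,1]$, the ball with center $\lambda v+(1-\lambda)w$ and radius $\frac\gamma2\lambda(1-\lambda)|v-w|^2$ lies in $K$.

**Definition 2.2** The class $\mathcal S(s,J)$ consists of the nonempty compact sets that are affine images of a set

$$\Omega=\{\omega\in\mathbb R^d:\ L_j(\omega)\succeq0,\ j=1,\dots,J\},$$

where $d$ is arbitrary and each $L_j$ is an affine function with values in the Hermitian matrices of size at most $s$.

Affine equations may be added to the description of $\Omega$, since they can be eliminated. The case $s=1$ gives polytopes. The case $s=2$ corresponds to second-order cone constraints: $\mathbb H^2_+$ is isomorphic to the four-dimensional second-order cone, and a $d$-dimensional second-order cone can be described by at most $d$ LMIs of size two (see [3]).

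### 2.1 Strongly Convex Sets and Quadratic Inequalities

**Theorem 2.1** *Let $K\subset\mathbb R^d$ be nonempty and compact. Assume that $K$ is either* (i) *a finite product of strongly convex sets, or* (ii) *the solution set of finitely many convex quadratic inequalities. Then there is $c>0$ such that $d_H(W,Z_3)\ge c$ for every affine image $W\subset\mathbb R^3$ of $K$.*

*Proof* The affine maps on the affine hull of $K$ that send $K$ into a given closed ball form a compact set. It is therefore enough to exclude an equality $Z_3=GK+g$.

(i) Let $K=\prod_jK^j$, so that $\sigma_{Z_3}(p)=\langle p,g\rangle+\sum_j\sigma_{K^j}(G_j^\top p)$. If $w(q)$ maximizes $\langle q,\cdot\rangle$ on $K^j$ and $q\neq0$, then Definition 2.1 with $\lambda=1/2$ gives

$$\langle q,w(q)-w\rangle\ge\tfrac\gamma4|q|\,|w(q)-w|^2\qquad\forall w\in K^j.$$

Adding two such inequalities yields $|w(q)-w(q')|\le4|q-q'|/(\gamma|q|+\gamma|q'|)$. Hence $\sigma_{K^j}$ has a locally Lipschitz gradient away from the origin.

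Any three of the polynomials $p^a(t)=(t-a)^2$ span $\mathbb R^3$. So there is $a\in(0,1)$ such that $G_j^\top p^a\ne0$ whenever $G_j\ne0$. Then $\sigma_{Z_3}$ has a Lipschitz gradient near $p^a$. This is impossible, because for small $\varepsilon\ge0$

$$\int_0^1|p^a-\varepsilon|=\int_0^1p^a-\varepsilon+\tfrac83\varepsilon^{3/2}.$$

(ii) Restrict the inequalities to the affine hull of $K$ and discard those that vanish identically there. The others are strict at a generic relative interior point. Thus Slater's condition holds, and all normal cones of $K$ are polyhedral. The normal cones of $GK+g$ are their preimages under $G^\top$, so they are polyhedral too. However, the normal cone of $Z_3$ at the point generated by $u\equiv1$ consists of the quadratics that are nonnegative on $[0,1]$. Every $p^a$ with $a\in(0,1)$ spans an extreme ray of this cone, a contradiction. □

### 2.2 The Lower Bound for Matrix Inequalities

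In this subsection and the next, $s\ge1$ is fixed and $r:=s-1$. An *$s$-nomial* is a function $\sum_{i=0}^rc_it^{\alpha_i}$ on $(0,\infty)$ with real coefficients and real exponents.

The first two lemmas show that approximability of $Y_{2s}$ would make certain polynomials sums of squares of $s$-nomials. The third gives a linear inequality satisfied by all such sums. The first lemma combines the factorization argument of Gouveia, Parrilo and Thomas [10] with a rescaling of the kind introduced in [6].

**Lemma 2.1** *Assume that $Y_k$ is a Hausdorff limit of sets from $\mathcal S(s,J)$, and let $\mathcal B\subset\mathbb R^k$ be bounded. Then there are maps $U_j:Y_k\to\mathbb H^s_+$ and $V_j:\mathcal B\to\mathbb H^s_+$ such that*

$$S(y,p)=\sum_{j=1}^J\operatorname{tr}\big(U_j(y)V_j(p)\big)\qquad\forall y\in Y_k,\ p\in\mathcal B.\tag{4}$$

*Proof* First let $W\in\mathcal S(s,J)$, with $\Omega$ as in Definition 2.2, and let $\omega^0$ be a relative interior point of $\Omega$. If $L_j(\omega^0)v=0$, then the nonnegative affine function $v^*L_j(\omega)v$ vanishes on $\Omega$. Hence $L_j(\omega)v=0$ on the affine hull of $\Omega$. After restricting to this hull and compressing each $L_j$ to the range of $L_j(\omega^0)$, the system is strictly feasible. By semidefinite duality, an affine function with minimum zero on $\Omega$ equals $\sum_j\operatorname{tr}(L_j(\omega)V_j)$ on $\Omega$, for some $V_j\succeq0$. Choosing a preimage $\omega$ of each point of $W$, we obtain a factorization of the form (4) for the slack function of $W$.

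Now let $W_l\in\mathcal S(s,J)$ converge to $Y_k$. For $y\in Y_k$ let $y^l$ be the nearest point of $W_l$, and put

$$S_l(y,p):=\langle p,y^l\rangle-\min_{w\in W_l}\langle p,w\rangle.$$

These functions have factorizations of the form (4), converge pointwise to $S$, and are bounded on $Y_k\times\mathcal B$ by a common constant $\beta$.

Fix $l$, $j$ and a finite set $Y'\subset Y_k$. Compress the $j$-th factors of $S_l$ to the sum of the ranges of $U_j(y)$, $y\in Y'$. Let $\bar U\succ0$ maximize the determinant on the convex hull of these $U_j(y)$. Replace $U_j$ by $\bar U^{-1/2}U_j\bar U^{-1/2}$ and $V_j$ by $\bar U^{1/2}V_j\bar U^{1/2}$, and pad with zeros to size $s$. The traces of products do not change for $y\in Y'$. The optimality condition for $\bar U$ gives $\operatorname{tr}U_j(y)\le s$ for the new factors. Moreover, the new $\operatorname{tr}V_j(p)$ is a convex combination of the numbers $\operatorname{tr}(U_j(y)V_j(p))\le\beta$.

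Passing to a subsequence in $l$, we see that any finitely many of the equations (4) have a solution with $\operatorname{tr}U_j\le s$ and $\operatorname{tr}V_j\le\beta$. By Tychonoff's theorem all of them have a common solution. □

The next lemma is related to Scheiderer's tensor rank criterion [17] and to the use of fractional powers by Bodirsky, Kummer and Thom [5].

**Lemma 2.2** *Let $H$ be a real polynomial of degree at most $2s$, and put $\Sigma(\lambda,\mu):=\mu^{2s}H(\lambda/\mu)$. Assume that*

$$\Sigma(\lambda,\mu)=\sum_{j=1}^J\operatorname{tr}\big(U_j(\lambda)V_j(\mu)\big)\qquad\forall\lambda,\mu\in(0,\tfrac12]\tag{5}$$

*for some maps $U_j,V_j$ into $\mathbb H^s_+$. Then $H$ is a finite sum of squares of $s$-nomials with exponents in $[0,s]$.*

*Proof* We first make the factors semialgebraic. The tuples $(V_1(\mu),\dots,V_J(\mu),\Sigma(\cdot,\mu))$ lie in a finite-dimensional space, so finitely many of them span all the others. For each $\lambda$, replace $(U_j(\lambda))_j$ by the positive semidefinite tuple of least norm that satisfies (5) at these finitely many values of $\mu$. It depends semialgebraically on $\lambda$, and by linearity it satisfies (5) for all $\mu$. Then treat the $V_j$ in the same way.

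The number $\operatorname{tr}(UV)$ is the sum of the squared moduli of the entries of $U^{1/2}V^{1/2}$. Therefore $\Sigma=\sum|g|^2$, where the sum is finite and each $g$ has the form

$$g(\lambda,\mu)=\sum_{i=1}^sa_i(\lambda)b_i(\mu).\tag{6}$$

The real and imaginary parts of $a_i,b_i$ are semialgebraic. Near zero they are given by convergent Puiseux series with finitely many negative exponents (see [4]). For fixed $\lambda,\mu>0$ and small $\theta>0$ we thus have

$$g(\theta\lambda,\theta\mu)=\sum_\kappa\theta^\kappa g_\kappa(\lambda,\mu),$$

where each $g_\kappa$ is a finite combination of monomials $\lambda^\alpha\mu^{\kappa-\alpha}$. Since $\Sigma$ is homogeneous of degree $2s$, all $g_\kappa$ with $\kappa<s$ vanish. Consequently

$$g_s(\lambda,\mu)=\lim_{\theta\to0}\theta^{-s}g(\theta\lambda,\theta\mu),\qquad\Sigma=\sum|g_s|^2.$$

By (6), every matrix $(g_s(\lambda_i,\mu_j))_{i,j}$ is a limit of matrices of rank at most $s$, so it has rank at most $s$. Distinct powers are linearly independent, hence $g_s$ contains at most $s$ monomials. Setting $\mu=1$ and separating real and imaginary parts, we write $H$ as a sum of squares of $s$-nomials. Each of them is bounded in modulus by $\sqrt H$, which is $O(1)$ at zero and $O(t^s)$ at infinity. So their exponents lie in $[0,s]$. □

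Sums of squares of polynomials with few terms appear in [2] as a source of small LMIs. We need an obstruction to such representations that holds for all real exponents.

**Lemma 2.3** *There is a constant $C_s$ with the following property. If a polynomial $H$ is a finite sum of squares of $s$-nomials with exponents in $[0,s]$, then*

$$-H'(0)\le C_s\Big(H(0)+\sum_{j=0}^{r-1}H(2^j)\Big).\tag{7}$$

*Proof* Below, $c_1,c_2,c_3$ depend only on $s$, and $v_+:=\max\{v,0\}$. Define $\Psi\in C^{2r}[1,\infty)$ by

$$\big(v^r\Psi^{(r)}(v)\big)^{(r)}=(4-v)_+,\qquad\Psi=0\ \text{ on }[4,\infty).$$

This function is obtained by $2r$ integrations leftwards from $v=4$, each of which reverses the sign. Hence $\Psi>0$ on $[1,4)$. Its derivatives of orders $0,\dots,2r$ are Lipschitz and vanish on $[4,\infty)$. For $X,X'\in[1,2^s]$ and $0\le i,j\le r$ it follows that

$$\partial_X^r\partial_{X'}^r\Psi(XX')=(4-XX')_+,\qquad\big|\partial_X^i\partial_{X'}^j\Psi(XX')\big|\le c_1(4-XX')_+.\tag{8}$$

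For the equality, note that $\partial^r_{X'}\Psi(XX')=(X')^{-r}v^r\Psi^{(r)}(v)$ with $v=XX'$.

Define a linear functional on the span of the powers $t^\alpha$, $\alpha\ge0$, by $\Lambda(t^\alpha):=\Psi(2^\alpha)$. We claim that every $s$-nomial $g=\sum_{i=0}^rb_it^{\alpha_i}$ with exponents in $[0,s]$ satisfies

$$\Lambda(g^2)\ge-c_3\sum_{j=0}^{r-1}g(2^j)^2.\tag{9}$$

Allowing zero coefficients, we may assume that the numbers $X_i:=2^{\alpha_i}$ satisfy $X_0>\dots>X_r$. Let $E_0,\dots,E_r$ be independent standard exponential random variables, and put

$$\xi_i:=\frac{E_0X_0+\dots+E_iX_i}{E_0+\dots+E_i}.$$

Then $\xi_0\ge\dots\ge\xi_r$. The weights in $\xi_i$ are uniformly distributed on a simplex. By the Hermite–Genocchi formula, $\mathbb E\,\phi^{(i)}(\xi_i)$ is $i!$ times the divided difference of $\phi$ at $X_0,\dots,X_i$. These divided differences span the point evaluations at the nodes. So there are real numbers $a_i$ such that

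$$\sum_{i=0}^rb_i\phi(X_i)=\sum_{i=0}^ra_i\,\mathbb E\,\phi^{(i)}(\xi_i)\qquad\forall\phi\in C^r[1,2^s].\tag{10}$$

For $\phi(X)=X^j$, the left side is $g(2^j)$. The right side is $j!\,a_j$ plus a combination of $a_0,\dots,a_{j-1}$ whose coefficients are bounded in terms of $s$. Solving this triangular system, we find that $a:=\sum_{i<r}|a_i|$ satisfies

$$a^2\le c_2\sum_{j<r}g(2^j)^2.\tag{11}$$

Let $(\xi_i')$ be an independent copy of $(\xi_i)$. Applying (10) in both variables gives

$$\Lambda(g^2)=\sum_{i,j}b_ib_j\Psi(X_iX_j)=\sum_{i,j}a_ia_j\Gamma_{ij},$$

where $\Gamma_{ij}$ is the expectation of $\partial_X^i\partial_{X'}^j\Psi(XX')$ at $(\xi_i,\xi_j')$. Since $\xi_i\xi_j'\ge\xi_r\xi_r'\ge1$, relations (8) imply

$$0\le\Gamma_{rr}\le3,\qquad|\Gamma_{ij}|\le c_1\Gamma_{rr}.$$

Therefore

$$\Lambda(g^2)\ge\Gamma_{rr}\big(a_r^2-2c_1|a_r|a-c_1a^2\big)\ge-3(c_1^2+c_1)a^2.$$

Together with (11) this proves (9).

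Finally, $\Lambda(t^j)=0$ for $j\ge2$. Summing (9) over the squares that make up $H$, we get

$$\Psi(1)H(0)+\Psi(2)H'(0)\ge-c_3\sum_{j<r}H(2^j).$$

Since $\Psi(2)>0$ and $H\ge0$ on $[0,\infty)$, inequality (7) follows. □

We can now prove the main lower bound.

**Theorem 2.2** *For all $s,J\ge1$ there is $c>0$ such that $d_H(W,Z_{2s})\ge c$ for every $W\subset\mathbb R^{2s}$ in $\mathcal S(s,J)$.*

*Proof* Otherwise $Y_{2s}$ is a Hausdorff limit of sets from $\mathcal S(s,J)$. For $\varepsilon\in(0,1)$ define

$$\rho(t):=\prod_{j=0}^{r-1}(t-2^j),\qquad p(t):=(t-\varepsilon^3)\rho(t)^2.$$

The degree of $p$ is $2s-1$. For $\lambda,\mu\in(0,\frac12]$, let $\chi_\lambda$ be the indicator of $[\lambda,(1+\varepsilon^2)\lambda]\subset[0,1]$, and let $p^\mu(t):=\mu^{2s-1}p(t/\mu)$. The polynomials $p^\mu$ form a bounded set, and each changes sign only at $\varepsilon^3\mu$. A change of variable in (3) gives

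$$S(y(\chi_\lambda),p^\mu)=\mu^{2s}H(\lambda/\mu),\qquad H(t):=\int_t^{(1+\varepsilon^2)t}p-\int_0^{\varepsilon^3}p.$$

By Lemmas 2.1–2.3, $H$ satisfies (7) for every $\varepsilon$. On the other hand,

$$-H'(0)=-\varepsilon^2p(0)=\rho(0)^2\varepsilon^5,\qquad H(0)=O(\varepsilon^6).$$

For $j<r$, the first integral in $H(2^j)$ is taken over an interval of length $O(\varepsilon^2)$ that starts at a double zero of $p$. Thus $H(2^j)=O(\varepsilon^6)$ as well. Since $\rho(0)\ne0$, this contradicts (7) for small $\varepsilon$. □

*Remark 2.1* The normal cone of $Z_{2s}$ at the point generated by $u\equiv1$ consists of the polynomials of degree at most $2s-1$ that are nonnegative on $[0,1]$. By the Markov–Lukács theorem, this cone does have a description by LMIs of size $s$. So Theorem 2.2 cannot be obtained by applying the results of [1, 8] to it. The obstruction above comes from polynomials just outside this cone.

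### 2.3 A Representation with Matrices of the Least Size

Here $k=2s-1=2r+1$. Let $\mathcal P$ be the set of monic polynomials of degree $2r$ with $2r$ distinct zeros in $(0,1)$. Let $\mathcal X$ be the set of indicators of finite unions of subintervals of $[0,1]$, the empty union included. The following lemma belongs to classical moment theory [14].

**Lemma 2.4** *The set $Y_k$ is the convex hull of $\{y(\chi):\chi\in\mathcal X\}$. Moreover, if $y\in\mathbb R^k$ and $S(y,\pm p)\ge0$ for all $p\in\mathcal P$, then $y\in Y_k$.*

*Proof* A boundary point of $Y_k$ minimizes $\langle p,\cdot\rangle$ for some $p\ne0$, so it is generated by the indicator of $\{p<0\}$. This proves the first claim.

Under the hypothesis of the second claim, $S(y,\tilde p)\ge0$ by continuity for every $\tilde p$ of degree $2r$ with all zeros in $[0,1]$. Let $0\ne p\in\mathbb R^k$. The cone $\{\tilde p\in\mathbb R^k:p\tilde p\ge0\text{ on }[0,1]\}$ is closed and pointed, it contains $p$, and $S(y,\cdot)$ is additive on it.

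Suppose that a nonzero element $\tilde p$ has fewer than $2r$ zeros in $[0,1]$, counted with multiplicity. Write $\tilde p=p_1p_2$, where $p_1$ collects these zeros. Then $p_1(p_2+\ell)$ belongs to the cone for every small affine function $\ell$, so $\tilde p$ does not span an extreme ray. Hence $p$ is a sum of elements of the cone having $2r$ zeros in $[0,1]$, and $S(y,p)\ge0$. As $p$ was arbitrary, $y\in Y_k$. □

**Lemma 2.5** *There are numbers $\beta_1,\dots,\beta_k\ge0$ and $\zeta_1,\dots,\zeta_k\in\mathbb C$ with $\operatorname{Re}\zeta_j\in\{0,-\frac12\}$ such that*

$$-E'(0)=\sum_{j=1}^k\beta_j\operatorname{Re}E(\zeta_j)$$

*for every real polynomial $E$ of degree at most $k$ with $E(0)=0$.*

*Proof* Integrate $\pi E(\zeta)/\sin^2(\pi\zeta)$ over the boundary of the strip $-\frac12\le\operatorname{Re}\zeta\le0$, indented at zero. The only possible singularity in the closed strip is a simple pole at zero with residue $E'(0)/\pi$. We obtain

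$$-E'(0)=\int_{\mathbb R}\frac{\pi\operatorname{Re}E(i\tau)}{\sinh^2\pi\tau}\,d\tau+\int_{\mathbb R}\frac{\pi\operatorname{Re}E(-\frac12+i\tau)}{\cosh^2\pi\tau}\,d\tau.$$

Both integrals converge absolutely, because $\operatorname{Re}E(i\tau)=O(\tau^2)$ at zero. This is an identity between linear functionals on a $k$-dimensional space. In finite dimensions, the integral of a vector function lies in the convex cone generated by its values. Carathéodory's theorem completes the proof. □

The next proof uses the exponential transform from the Markov moment problem [14].

**Proposition 2.1** *There are maps $U_j:\mathcal X\to\mathbb H^s_+$ and $V_j:\mathcal P\to\mathbb H^s_+$ such that*

$$S(y(\chi),p)=\sum_{j=1}^k\operatorname{tr}\big(U_j(\chi)V_j(p)\big)\qquad\forall\chi\in\mathcal X,\ p\in\mathcal P.$$

*Proof* For a Laurent series $f(z)$ at infinity, let $[f]$ be its polynomial part and $\operatorname{Res}f$ its coefficient of $z^{-1}$. If $F$ is holomorphic at infinity, then $(f-[f])(g-[g])F=O(z^{-2})$. Hence

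$$\operatorname{Res}([f][g]F)=\operatorname{Res}([f]gF)+\operatorname{Res}(f[g]F)-\operatorname{Res}(fgF).\tag{12}$$

Up to a finite set, $\chi\in\mathcal X$ is the indicator of $\bigcup_l[a_l,b_l]$ with $a_1<b_1<a_2<\cdots$. Put

$$\Theta_\chi(z):=\int_0^1\frac{\chi(t)}{z-t}\,dt,\qquad F_\chi:=e^{\Theta_\chi}=\prod_l\frac{z-a_l}{z-b_l}=1+\sum_l\frac{\omega_l}{z-b_l}.$$

The zeros and poles interlace, so all $\omega_l$ are positive. With the measure $\nu_\chi:=\sum_l\omega_l\delta_{b_l}$, we have $\operatorname{Res}(fF_\chi)=\int f\,d\nu_\chi$ for every polynomial $f$.

For $p\in\mathcal P$, denote by $\Theta_p,F_p,\nu_p$ the same objects for the indicator of $\{p<0\}$. Then $F_p=P/Q$ and $p=PQ$, where $P,Q$ are monic of degree $r$. Define

$$\Delta:=\Theta_\chi-\Theta_p,\qquad f_\zeta:=Qe^{\zeta\Delta},\qquad E(\zeta):=\operatorname{Res}\big([f_\zeta]\,Pe^{-\zeta\Delta}\big).$$

Since $\Delta=O(1/z)$, the coefficient of $z^{r-l}$ in $[f_\zeta]$ and in $Pe^{-\zeta\Delta}$ is a real polynomial in $\zeta$ of degree at most $l$. So $E$ is a real polynomial of degree at most $k$. Moreover, $E(0)=\operatorname{Res}p=0$ and

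$$E'(0)=\operatorname{Res}([Q\Delta]P)-\operatorname{Res}(p\Delta)=-\int_0^1p\chi+\int_{\{p<0\}}p=-S(y(\chi),p).$$

By Lemma 2.5, it suffices to write $\operatorname{Re}E(\zeta)$ in the form $\operatorname{tr}(U(\chi)V(p))$, with $U,V\in\mathbb H_+^s$, for each fixed $\zeta$ with real part $0$ or $-\frac12$.

Take $(F,\nu):=(F_p,\nu_p)$ if $\operatorname{Re}\zeta=0$, and $(F,\nu):=(F_\chi,\nu_\chi)$ if $\operatorname{Re}\zeta=-\frac12$. Since $F_\chi=F_pe^\Delta$, in both cases

$$f_{\bar\zeta}F=Pe^{-\zeta\Delta},\qquad f_\zeta F=Pe^{-\bar\zeta\Delta},\qquad f_\zeta f_{\bar\zeta}F=p.$$

Identity (12) now gives

$$2\operatorname{Re}E(\zeta)=\operatorname{Res}\big([f_\zeta][f_{\bar\zeta}]F\big)=\int\big|[f_\zeta](t)\big|^2d\nu(t).\tag{13}$$

If $\operatorname{Re}\zeta=-\frac12$, write $[Qe^{-\zeta\Theta_p}]=\sum_{l=0}^rc_l(p)z^l$. Then

$$[f_\zeta]=\sum_{l=0}^rc_l(p)\,[z^le^{\zeta\Theta_\chi}].$$

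So (13) equals $c(p)^*U(\chi)c(p)$, where $U(\chi)$ is the Gram matrix in $L^2(\nu_\chi)$ of the $s$ polynomials on the right. We take $V(p):=c(p)c(p)^*$.

If $\operatorname{Re}\zeta=0$, write $e^{\zeta\Theta_\chi}=\sum_{l\ge0}d_l(\chi)z^{-l}$. Then

$$[f_\zeta]=\sum_{l=0}^rd_l(\chi)\,[z^{-l}Qe^{-\zeta\Theta_p}].$$

We take for $V(p)$ the Gram matrix of these $s$ polynomials in $L^2(\nu_p)$, and $U(\chi):=d(\chi)d(\chi)^*$ with $d=(d_0,\dots,d_r)^\top$. □

**Theorem 2.3** *The set $Z_{2s-1}$ belongs to $\mathcal S(s,4s-2)$.*

*Proof* Let $W$ be the set of all $y\in\mathbb R^k$ for which there are $U_j,U_j'\in\mathbb H^s_+$, $j=1,\dots,k$, with

$$S(y,p)=\sum_j\operatorname{tr}(U_jV_j(p)),\qquad S(y,-p)=\sum_j\operatorname{tr}(U_j'V_j(p))\qquad\forall p\in\mathcal P.$$

These equations define an affine subspace in the variables $(y,U,U')$. Thus $W$ is convex and is described by $2k$ LMIs of size $s$. By Lemma 2.4, $W\subset Y_k$. Since $S(y(\chi),-p)=S(y(1-\chi),p)$, Proposition 2.1 shows that $y(\chi)\in W$ for all $\chi\in\mathcal X$. Hence $W=Y_k$. □

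Since $Z_{k-1}$ is a projection of $Z_k$, Theorems 2.2 and 2.3 have the following consequence.

**Corollary 2.1** *For every $k\ge1$, the least $s$ such that $Z_k\in\mathcal S(s,J)$ for some $J$ is $\lfloor k/2\rfloor+1$. In particular, $Z_k$ is second-order cone representable if and only if $k\le3$.*

## 3 The Discretized Control System

### 3.1 Schemes and Their Error

Let $h=T/N\le1$ and $t_i=ih$. A *one-step scheme* for (1) assigns to each such $N$ a discrete system

$$x_{i+1}=M_ix_i+G_iw_i+g_i,\qquad w_i\in K_i,\qquad i=0,\dots,N-1,\tag{14}$$

where $x_i\in\mathbb R^n$ and each $K_i$ is a nonempty compact convex set of any finite dimension. The data $M_i,G_i,g_i,K_i$ may depend arbitrarily on $i$, $N$ and the system (1), but not on the initial state or on the cost. The discrete dynamics in [15, 16, 20] have this form with $K_i=Z_2^m$.

Let $R(t,x_0)$ and $R_i^h(x_0)$ be the reachable sets of (1) and (14). Define

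$$e_i:=\max_{|x_0|\le1}d_H\big(R_i^h(x_0),R(t_i,x_0)\big).$$

The Hausdorff distance of convex sets is the uniform distance of their support functions on the unit ball. So $e_i$ is also the largest error in the optimal value of the problems

$$\text{minimize }q^\top x(t_i)\ \text{ subject to (1)},\qquad|q|\le1,\ |x_0|\le1.\tag{15}$$

A scheme has *order* $\kappa$ if $\max_ie_i=O(h^\kappa)$.

### 3.2 Schemes Based on $k$ Moments

Let $\Phi(t,\tau)$ be the transition matrix of $A$. Let $\Pi_i$ be the orthogonal projection in $L^2(t_i,t_{i+1})$ onto the polynomials of degree less than $k$. Consider the scheme

$$x_{i+1}=\Phi(t_{i+1},t_i)x_i+\int_{t_i}^{t_{i+1}}\Pi_i\big[\Phi(t_{i+1},\cdot)B\big](t)\,u(t)\,dt.\tag{16}$$

The integral is a linear function of the first $k$ moments of the components of $u$. Hence (16) has the form (14) with $K_i=Z_k^m$.

The local errors are $O(h^{k+1})$ and do not accumulate. This effect is familiar from the approximation of set-valued integrals [7, 19]. We prove the version we need.

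**Proposition 3.1** *If $A$ and $B$ are of class $C^{k+1}$, then scheme* (16) *has order $k+1$.*

*Proof* The difference of the support functions of $R(t_l,x_0)$ and $R_l^h(x_0)$ at a unit vector $q$ is a sum of $m$ expressions

$$\sum_{i<l}\int_{t_i}^{t_{i+1}}\big(|\psi|-|\Pi_i\psi|\big),\tag{17}$$

where $\psi$ is a component of $q^\top\Phi(t_l,\cdot)B$. These functions are uniformly bounded in $C^{k+1}$. Let $a_i$ be the maximum of $|\psi^{(k)}|$ on the $i$-th cell. On that cell $|\psi-\Pi_i\psi|\le c_1h^ka_i$, where $c_1$ depends only on $k$.

Call a cell *critical* if it contains a point $\xi_i$ with $|\psi(\xi_i)|\le c_1h^ka_i$. On any other cell, $\psi$ and $\Pi_i\psi$ have the same constant sign and the same integral, so the cell contributes zero to (17). A critical cell contributes at most $c_1h^{k+1}a_i$ in modulus. It remains to bound the sum of the $a_i$ over the critical cells.

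Fix an integer $\ell\ge1$ with $\ell^k\ge2(k+1)!\,c_1$. Split the critical cells with even index into consecutive groups of $k\ell+1$ cells, with at most one incomplete group. Let $I$ be the convex hull of a complete group, and put $a:=\max_I|\psi^{(k)}|$. Taking every $\ell$-th point $\xi_i$ in the group gives $k+1$ points at mutual distances at least $\ell h$. The divided difference of $\psi$ at these points is at most $(k+1)c_1a/\ell^k$ in modulus. Hence $|\psi^{(k)}|\le a/2$ somewhere in $I$, and so $a\le2\int_I|\psi^{(k+1)}|$.

The intervals $I$ are disjoint. The sum of the $a_i$ over the even critical cells is therefore at most

$$(k\ell+1)\Big(2\int_0^T|\psi^{(k+1)}|+\max|\psi^{(k)}|\Big).$$

The odd cells are treated in the same way. □

### 3.3 The Order Barriers

The hard example is the *chain of $k$ integrators*

$$\dot x^1=u,\qquad\dot x^{j+1}=x^j\quad(j=1,\dots,k-1),\qquad u\in[-1,1].\tag{18}$$

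For this system $R(h,0)=D_hZ_k$, where $D_h:=\operatorname{diag}(h^{j+1}/j!)_{j=0}^{k-1}$.

**Lemma 3.1** *There is $c_0>0$, depending only on $k$ and $T$, such that every one-step scheme for* (18) *satisfies*

$$\max\{e_i,e_{i+1}\}\ge c_0h^k\min\big\{1,\ d_H\big(D_h^{-1}(G_iK_i+g_i),Z_k\big)\big\},\qquad i=0,\dots,N-1.$$

*Proof* Put $\delta:=\max\{e_i,e_{i+1}\}$. Since $h\le1$, we may assume that $\delta\le\frac12\exp(-T\|A\|)$. Let $P_l:=M_{l-1}\cdots M_0$, so that $R_l^h(x_0)=P_lx_0+R_l^h(0)$. Comparing support functions for the initial states $\pm x_0$ gives $\|P_l-\exp(t_lA)\|\le e_l$. Hence $P_i$ is invertible, $\|P_i^{-1}\|\le2\exp(T\|A\|)$, and

$$M_i-\exp(hA)=\big(P_{i+1}-\exp(hA)P_i\big)P_i^{-1}=O(\delta).$$

Consequently $d_H\big(M_iR_i^h(0),\exp(hA)R(t_i,0)\big)=O(\delta)$. Now

$$R_{i+1}^h(0)=M_iR_i^h(0)+(G_iK_i+g_i),\qquad R(t_{i+1},0)=\exp(hA)R(t_i,0)+D_hZ_k.$$

Support functions are additive under Minkowski sums. Subtracting them, we obtain $d_H(G_iK_i+g_i,D_hZ_k)=O(\delta)$. The claim follows from $\|D_h^{-1}\|\le(k-1)!\,h^{-k}$. □

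**Theorem 3.1**

(a) *Let $K$ be a nonempty compact set that is a finite product of strongly convex sets, or is given by finitely many convex quadratic inequalities. There is $c=c(K,T)>0$ such that every one-step scheme with $K_i=K$ for the chain of three integrators satisfies*

$$\max\{e_i,e_{i+1}\}\ge c\,h^3,\qquad i=0,\dots,N-1.$$

(b) *Let $s,J\ge1$. There is $c=c(s,J,T)>0$ such that every one-step scheme with $K_i\in\mathcal S(s,J)$ for the chain of $2s$ integrators satisfies*

$$\max\{e_i,e_{i+1}\}\ge c\,h^{2s},\qquad i=0,\dots,N-1.$$

(c) *Both exponents are attained. For every system* (1) *with $C^3$ coefficients there is a scheme of order $3$ with control set $Z_2^m$, which belongs to both classes in* (a). *For every system* (1) *with $C^{2s}$ coefficients there is a scheme of order $2s$ with control set $Z_{2s-1}^m\in\mathcal S(s,m(4s-2))$.*

*Proof* The set $D_h^{-1}(G_iK_i+g_i)$ is an affine image of $K_i$. Thus (a) follows from Lemma 3.1 and Theorem 2.1. The class $\mathcal S(s,J)$ is closed under affine maps, so (b) follows from Lemma 3.1 and Theorem 2.2.

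Part (c) follows from Proposition 3.1, Theorem 2.3, and the fact [20, Sect. 3.2] that

$$Z_2=\{(a,b):\ a^2+2a-1\le4b\le1+2a-a^2\}$$

is strongly convex. □

*Remark 3.1* For system (18), the switching function of problem (15) is a polynomial, and it has only simple zeros for a dense set of vectors $q$. Hence the supremum of the errors is unchanged if one admits only problems satisfying the strict bang–bang assumption (A3) of [20]. However, the worst problem depends on $h$, and its constants in (A3) need not stay bounded away from zero. Theorem 3.1 makes no claim about the convergence order for one fixed cost, or for a family with uniform constants in (A3).

### 3.4 An Example

*Example 3.1* We write out the constraints of the fourth-order scheme. Let $\mathcal D$ be the set of $y=(y_0,y_1,y_2)$ for which there are real $a,b$ with

$$\begin{pmatrix}1&y_0\\y_0&a\end{pmatrix}\succeq0,\qquad\begin{pmatrix}y_0&a\\a&b\end{pmatrix}\succeq0,\qquad\begin{pmatrix}y_0&y_1\\y_1&y_2-b/12\end{pmatrix}\succeq0.$$

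For $y_0>0$ this means $y_2\ge y_1^2/y_0+y_0^3/12$. The right side is the second moment of the interval with length $y_0$ and midpoint $y_1/y_0$. Among densities bounded by one with this mass and mean, that interval has the least second moment. Hence $Y_3\subset\mathcal D$.

Conversely, a point of $\mathcal D$ is the moment vector of a possibly empty interval in $\mathbb R$, with the last coordinate possibly increased. So it satisfies $S(y,p)\ge0$ for all $p\in\mathcal P$. With $\bar y:=(1,\frac12,\frac13)$, Lemma 2.4 and the symmetry $\chi\mapsto1-\chi$ give

$$Z_3=\big\{w:\ \tfrac12(\bar y+w)\in\mathcal D,\ \ \tfrac12(\bar y-w)\in\mathcal D\big\}.$$

Thus six three-dimensional second-order cones per input and step give order four. By Theorem 3.1(b), no bounded number of such cones gives an error $o(h^4)$ for the chain of four integrators.

## 4 Concluding Remarks

Strong convexity of the control set, on which the analysis in [20] rests, is compatible with a uniform error of order three and no higher. Beyond that, each unit of Hermitian matrix size is worth exactly two orders. Three questions remain open.

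First, our lower bounds hold in particular for real symmetric LMIs, but the construction in Sect. 2.3 uses complex matrices. It converts to real matrices of size $2s$. Real matrices of size $s$ attain order $2s$ for $s\le2$; we do not know whether they do for $s\ge3$.

Second, some bound on $J$ is necessary, because polytopes with many facets approximate any compact convex set. The proof of Theorem 2.2 uses compactness, and it does not show how fast $J$ must grow with $N$ in order to exceed order $2s$.

Third, the lower bounds apply to any class of optimal control problems containing (15), including the linear-quadratic class of [20]. The matching upper bounds concern terminal costs only. It would be useful to know which orders are attainable with a quadratic integral cost.
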